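\documentclass[11pt,reqno]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{SA}[theorem]{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\oD}{\overline{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\vS}{v^{\mathrm{S}}}
\newcommand{\vW}{v^{\mathrm{W}}}
\newcommand{\tB}{\widetilde{B}}
\allowdisplaybreaks

\begin{document}

\title[Strong and weak formulations of stochastic control]{A Gap between the Strong and Weak Formulations of Uniformly Elliptic Stochastic Control}
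\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For exit time control of uniformly elliptic diffusions with measurable coefficients, Criens, Park and Park identified the relaxed value function as the minimal $L_p$-viscosity solution of the Hamilton--Jacobi--Bellman (HJB) Dirichlet problem. We show that the outcome depends on how the control problem is formulated. In their setting, if each constant action defines a diffusion that is unique in law, then the values of piecewise constant controls converge to the \emph{maximal} solution. Our main result is that the strong and weak formulations can have different values although every constant action has smooth coefficients. The example exists in each dimension $d\ge3$. It has no drift, action space $[0,1]$, a quadratic terminal cost on the unit sphere, and a diffusion matrix that is $C^\infty$ in the state and in the action separately, but not jointly continuous. Given $\varepsilon>0$, and with an ellipticity constant depending on $\varepsilon$, no control system in the filtration of a finite-dimensional Brownian motion improves on the uncontrolled process by more than $\varepsilon$. Yet a weak solution of a feedback equation comes within $\varepsilon$ of the lower bound that holds for all martingales. The proof combines a laminate of pairs of Hessians with a noise sensitivity argument.
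\end{abstract}

\maketitle

\section{Introduction}

A stochastic control problem can be posed in several ways. In the strong formulation, the control and the state are functionals of a given Brownian motion. In the weak formulation, the filtered probability space is part of the control, and the relaxed formulation also allows mixtures of actions. In applications, the control is usually updated only at discrete times. Under the usual Lipschitz conditions, all of these lead to the same value, see \cite{EKNJ,ET,K80,K99}. This equivalence is what allows one to prove existence in the relaxed formulation and to compute in the strong one.

If the diffusion matrix is uniformly elliptic but only measurable in the state, the Hamilton--Jacobi--Bellman (HJB) equation can have many solutions \cite{Nad,Saf}. Criens, Park and Park \cite{CPP} proved that the relaxed value function is the minimal one. They left open whether, for $L_d$-dominated drifts, there is a maximal solution with a stochastic meaning. Their theorem leads to two questions.
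\begin{enumerate}
\item[(i)] Which solution appears when the control is updated at discrete times and the time step tends to zero?
\item[(ii)] Can strong controls reach the minimal solution, at least when every constant action has a pathwise unique strong solution?
\end{enumerate}
Assuming uniqueness in law for constant actions, we show that the answer to (i) is the \emph{maximal} solution (Theorem~\ref{thm:sampled}). The answer to (ii) is negative for $d\ge3$, even if every constant action has smooth coefficients (Theorem~\ref{thm:gap}).

\subsection{Setting and the four value functions}
We minimize the cost
\begin{equation}\label{eq:cost}
E\Big[f(X_{\tau_D})+\int_0^{\tau_D}g(\lambda_t,X_t)\,dt\Big],\qquad \tau_D:=\inf\{t\ge0\colon X_t\notin D\},
\end{equation}
over processes satisfying
\begin{equation}\label{eq:state}
dX_t=b(\lambda_t,X_t)\,dt+\sigma_t\,dW_t,\qquad \sigma_t\sigma_t^\top=a(\lambda_t,X_t),\qquad X_0=x.
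\end{equation}
The assumptions are those of \cite{CPP}. The relaxed, weak and strong values are denoted by $v$, $\vW$ and $\vS$, so that $v\le\vW\le\vS$. In the strong formulation we give the controller more freedom than is customary: $W$ may have any finite dimension, and $\sigma_t$ may be any $W$-adapted square root. The fourth value, $v_h$, is the infimum over controls that are constant on the intervals $[jh,(j+1)h)$. The HJB Dirichlet problem is
\begin{equation}\label{eq:HJB}
-H[u]=0\ \text{ in }D,\qquad u=f\ \text{ on }\partial D,
\end{equation}
where
\[
H[u]:=\inf_{\lambda\in\Lambda}\big\{L^\lambda u+g(\lambda,\cdot\,)\big\},\qquad L^\lambda u:=\langle b(\lambda,\cdot\,),\nabla u\rangle+\tfrac12\tr\big[a(\lambda,\cdot\,)\nabla^2u\big].
\]

\subsection{Main results}
Suppose that the equation of each constant action satisfies uniqueness in law. Theorem~\ref{thm:sampled} states that $v_h$ converges uniformly, as $h\searrow0$, to an $L_p$-viscosity solution $v^*$ of \eqref{eq:HJB} that dominates every subsolution. Under this hypothesis, it answers the question from \cite{CPP} on the maximal solution. It also shows that piecewise constant controls approximate the relaxed value if and only if \eqref{eq:HJB} has a unique solution.

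Our main result, Theorem~\ref{thm:gap}, concerns the problem of minimizing $E[(X^1_{\tau_D})^2]$ on the unit ball of $\R^d$, $d\ge3$, without drift. Started at the origin, Brownian motion has cost $1/d$, and no process has negative cost. For every $\varepsilon>0$ we construct a uniformly elliptic coefficient $a$ on $[0,1]\times\R^d$, smooth in each of its two variables, such that the action $0$ produces Brownian motion and
\[
0\le v(0)\le\vW(0)\le\varepsilon,\qquad \frac1d-\varepsilon\le\vS(0)\le v^*(0)\le\frac1d.
\]
The ellipticity constant depends on $\varepsilon$. Thus strong controls gain almost nothing, while a weak feedback control removes almost the whole cost. Separate smoothness cannot be replaced by joint continuity here, see Remark~\ref{rem:gap}.

\subsection{Strategy of the proofs}
For Theorem~\ref{thm:sampled}, we apply the representation of \cite{CPP} to one action at a time. This puts every subsolution below $v_h$. In the other direction, every Sobolev supersolution bounds $v_h$ from above, up to an error that vanishes with $h$. Cutoff equations provide Sobolev supersolutions that converge to a viscosity solution.

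The proof of Theorem~\ref{thm:gap} has two parts. First, we perturb two quadratic polynomials on infinitely many scales, obtaining functions $w$ and $z$, and attach actions to each scale. The function $w$ is a submartingale under every constant action. A suitable weak solution that uses all scales makes $z$ nearly a submartingale, and this forces its cost to be small.

Second, we must exclude strong controls that use all scales. We perturb the diffusion matrices so that they carry a code for the position. Then we run a strong control with two Brownian motions of correlation $\rho<1$, obtaining states $X$ and $X'$. Because of the code, $X-X'$ has a large quadratic variation, relative to its size, at most of the times when a fine scale is in use. Local time estimates show that such times are very rare while $X-X'$ is small. On the other hand, $X-X'\to0$ as $\rho\to1$, because $X$ is a Brownian functional. A test function of $(X,X-X')$ turns these two facts into the submartingale inequality for $w$.

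\subsection{Related literature}
The construction of value functions from constant controls, and their description as maximal subsolutions, go back to Nisio \cite{Nisio} and to Lions and Menaldi \cite{LM} for regular coefficients. For bounded measurable coefficients, maximal $L_p$-viscosity solutions were constructed in \cite{JS}. The cutoff equations in Section~\ref{sec:cutoff} are Krylov's \cite{K13a,K13b}, who related them to maximal solutions in the parabolic case with bounded coefficients. Our estimate of the cutoff set follows the proof of \cite[Lemma~4.2]{CPP}.

Equations without strong solutions were found by Tsirelson \cite{Ts75} and Barlow \cite{Barlow}. For their role in control, see \cite{CR} and \cite[Chapter~9]{Zhang}. If the only action is Barlow's equation, the usual strong formulation is empty. In Theorem~\ref{thm:gap}, by contrast, every piecewise constant control has a unique strong solution. We know of no earlier uniformly elliptic Markovian problem with this property whose strong and weak values differ. Comparing two correlated copies of a Brownian functional is Tsirelson's method for detecting non-Brownian filtrations \cite{Ts97}. That roughness beyond H\"older exponent $1/2$ separates solutions is the mechanism behind \cite{Barlow}.

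The examples of non-uniqueness in \cite{Nad,Saf} also use infinitely many scales, and the HJB example in \cite[Appendix~A]{CPP} is a perturbation of \cite{Nad}. They cannot be used directly here, since we need a subsolution that is also subharmonic. Our laminate uses the rank-one splittings of convex integration \cite{MS,AFS}. These have recently been applied to nondivergence equations in \cite{LST,CTW} to disprove a priori estimates.

\subsection{Organization}
Section~\ref{sec:setting} describes the control setting and the known results we use. Section~\ref{sec:results} states the theorems, which are proved in Sections~\ref{sec:pfsampled} and~\ref{sec:pfgap}. Appendix~\ref{app:tree} constructs the laminate.

\section{The Control Setting}\label{sec:setting}

Let $d\ge2$. We write $\Sd$ for the symmetric $d\times d$ matrices, $\Sd_\delta$ for those with eigenvalues in $[\delta,1/\delta]$, and $I$ for the identity. Further, $A:M:=\tr[AM]$, the Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and $|G|$ is the Lebesgue measure of a set $G$.

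\begin{SA}\label{SA}
The action space $\Lambda$ is a non-empty compact metric space, $D\subset\R^d$ is a bounded domain with the uniform exterior ball condition, and $f\in C(\partial D)$. The functions $a\colon\Lambda\times\R^d\to\Sd_\delta$, $b\colon\Lambda\times\R^d\to\R^d$ and $g\colon\Lambda\times D\to\R$ are Borel, where $\delta\in(0,1)$, and satisfy the following.
\begin{enumerate}
\item[(a)] $\|b(\lambda,x)\|\le\fb(x)$ for some $\fb\in L_d(\R^d)$.
\item[(b)] Each compact $K\subset\R^d$ admits a function $\mathfrak c_K\in L_d(K)$ and a modulus of continuity $\omega_K$ with
\[
\|a(\lambda,x)-a(\lambda',x)\|+\|b(\lambda,x)-b(\lambda',x)\|\le\mathfrak c_K(x)\,\omega_K(d_\Lambda(\lambda,\lambda')),\quad x\in K.
\]
\item[(c)] $|g(\lambda,x)|\le\fg(x)$ and $|g(\lambda,x)-g(\lambda',x)|\le\fg(x)\,\omega_g(d_\Lambda(\lambda,\lambda'))$ for a modulus $\omega_g$ and some $\fg\in L_p(D)$.
\end{enumerate}
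Here $p\in(d_0,d)$ is fixed, and $d_0=d_0(d,\delta,\|\fb\|_{L_d})\in(d/2,d)$ is chosen, as in \cite[Section~4]{CPP}, so that the results quoted below apply.
\end{SA}

\begin{definition}
A \emph{control system} started at $x$ consists of a filtered probability space, a Brownian motion $W$ of some finite dimension $m$, progressively measurable processes $\lambda$ and $\sigma$ with values in $\Lambda$ and $\R^{d\times m}$, and a continuous adapted process $X$ satisfying \eqref{eq:state}. It is \emph{strong} if the filtration is the augmented filtration of $W$. It is \emph{$h$-sampled} if $\lambda_t=\lambda_{[t]}$ for all $t$, where $[t]:=h\lfloor t/h\rfloor$.
\end{definition}

The infima of \eqref{eq:cost} over all, all strong, and all $h$-sampled control systems are $\vW(x)$, $\vS(x)$ and $v_h(x)$. In a \emph{relaxed} system, $\lambda_t$ is a probability measure on $\Lambda$, against which $a$, $b$ and $g$ are integrated. The infimum and the supremum of the cost over relaxed systems are $v(x)$ and $\overline v(x)$.

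Following \cite{CCKS}, we call $w\in C(\oD)$ an \emph{$L_p$-viscosity subsolution} of \eqref{eq:HJB} if $w\le f$ on $\partial D$ and $\operatorname{ess\,lim\,sup}_{x\to x_0}H[\varphi](x)\ge0$ whenever $\varphi\in W^2_{p,\mathrm{loc}}(D)$ and $w-\varphi$ has a local maximum at $x_0\in D$. Supersolutions are defined symmetrically, and a solution is both. We usually omit the words ``$L_p$-viscosity''.

We use the following known results.

\smallskip
(F1) \cite[Theorem~3.3, Corollary~3.4]{CPP}. The function $v$ solves \eqref{eq:HJB} and lies below every supersolution. The function $\overline v$ belongs to $C(\oD)$ and equals $f$ on $\partial D$. If $\Lambda$ is a singleton, $\overline v$ lies above every subsolution.

\smallskip
(F2) \cite[Theorems~1.3, 4.1 and Section~2]{K21a}, \cite[Corollaries~1.2, 2.7]{K21b}. Let $X$ be an It\^o process with diffusion matrix in $\Sd_\delta$ and drift bounded by $\fb(X)$. With constants independent of $X$, every Borel function $F\ge0$ satisfies
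\begin{equation}\label{eq:krylov}
E\int_0^{\tau_D}F(X_t)\,dt\le C\|F\|_{L_p(D)},\qquad E\int_0^TF(X_t)\,dt\le C\sqrt T\,\|F\|_{L_d(\R^d)}.
\end{equation}
Moreover, $E\|X_t-X_s\|^2\le C|t-s|$ and $E[\tau_D^2]\le C$. It\^o's formula holds for functions in $W^2_p(\R^d)$, and its stochastic integral is a martingale. There is a $\mu\ge1$ such that, if $X$ starts at the center of a ball $B$ of radius $r$ and $G$ is a Borel set, then
\begin{equation}\label{eq:lower}
\Big(\frac{|G\cap B|}{|B|}\Big)^\mu\le\frac C{r^2}\,E\int_0^{\tau_B}\1_G(X_t)\,dt.
\end{equation}

\smallskip
(F3) \cite[Section~1]{K21a}. An uncontrolled equation with Borel diffusion matrix in $\Sd_\delta$ and drift in $L_d$ has weak solutions, whose laws can be chosen to form a strong Markov family. If there is no drift and the diffusion matrices converge a.e., then the laws of solutions started at $x$ are tight, and their accumulation points solve the limit equation. Under such a law, $\tau_D$ is a.s.\ a continuous function of the path \cite[Lemma~3.5]{Cr}.

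\smallskip
(F4) \cite[Theorem~1.2]{K20}. Put $\mathcal M(A):=\max\{\frac12A':A\colon A'\in\Sd_\delta\}$. Let $F(x,q,A)$ be Borel in $x$, continuous in $(q,A)$, and Lipschitz in $A$ with $2\nabla_AF\in\Sd_\delta$. Suppose that $|F(x,q,A)-\mathcal M(A)|\le\fb(x)\|q\|+\overline G(x)$ with $\overline G\in L_p(D)$. Then there is a $u\in W^2_{p,\mathrm{loc}}(D)\cap C(\oD)$ with $F(\cdot\,,\nabla u,\nabla^2u)=0$ a.e.\ and $u=f$ on $\partial D$.

\smallskip
(F5) Let $(a_k,b_k)$ satisfy Standing Assumption~\ref{SA} with the same $\delta$ and $\fb$, and agree with $(a,b)$ for $x$ outside sets whose measure tends to zero. Then a subsequence of the corresponding relaxed value functions converges uniformly to a solution of \eqref{eq:HJB}.

For bounded continuous $g$, (F5) is a special case of \cite[Proposition~2.9]{Cr}. In general, take bounded continuous $g_j$ with $\|\sup_\lambda|g-g_j|\|_{L_p(D)}\to0$, as in \cite[Section~4.1]{CPP}. By \eqref{eq:krylov}, the value functions for $g_j$ converge to those for $g$, uniformly in $x$ and $k$. A diagonal subsequence therefore converges to a uniform limit of solutions for the costs $g_j$. This limit solves \eqref{eq:HJB} by the stability theorem \cite[Proposition~4.6]{KS}.

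\section{The Values of Sampled and Strong Controls}\label{sec:results}

\subsection{Sampled controls and the maximal solution}
For a constant action $\lambda\in\Lambda$, consider
\begin{equation}\label{eq:const}
dX_t=b(\lambda,X_t)\,dt+\sqrt a(\lambda,X_t)\,dW_t,\qquad X_0=x.
\end{equation}

\begin{theorem}\label{thm:sampled}
Impose Standing Assumption~\ref{SA}, and suppose that \eqref{eq:const} satisfies uniqueness in law for all $\lambda\in\Lambda$ and $x\in\R^d$. Then, as $h\searrow0$, the functions $v_h$ converge uniformly on $\oD$ to an $L_p$-viscosity solution $v^*$ of \eqref{eq:HJB}, and $w\le v^*$ for every $L_p$-viscosity subsolution $w$. If \eqref{eq:const} satisfies pathwise uniqueness for all $\lambda$ and $x$, then also $v\le\vS\le v^*$.
\end{theorem}

By (F1), all solutions lie between the two solutions $v$ and $v^*$. This gives the following.

\begin{corollary}\label{cor:iff}
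Under the uniqueness in law hypothesis of Theorem~\ref{thm:sampled}, we have $v_h\to v$ on $\oD$ if and only if \eqref{eq:HJB} has exactly one $L_p$-viscosity solution. In that case, pathwise uniqueness for all equations \eqref{eq:const} implies $v=\vW=\vS$.
\end{corollary}

\subsection{The gap between the strong and the weak value}

\begin{theorem}\label{thm:gap}
Let $d\ge3$ and $\varepsilon\in(0,1)$. Let $D$ be the open unit ball, $\Lambda=[0,1]$, $b=0$, $g=0$ and $f(x)=x_1^2$, and let
\[
u_0(x):=x_1^2+\frac{1-\|x\|^2}d
\]
be the harmonic extension of $f$. There are a $\delta\in(0,1)$ and a coefficient $a$ satisfying Standing Assumption~\ref{SA} with the following properties.
\begin{enumerate}
\item We have $a(0,\cdot\,)=I$. For each $\lambda$, the function $a(\lambda,\cdot\,)-I$ is $C^\infty$ with compact support in $D$. For each $x$, the function $a(\cdot\,,x)$ is $C^\infty$.
\item There is a Borel map $\alpha\colon\R^d\to\Lambda$ such that, from every $x\in D$, the equation $dX_t=\sqrt a(\alpha(X_t),X_t)\,dW_t$ has a weak solution with cost at most $x_1^2+\varepsilon$.
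\item Every strong control system started at $x\in D$ has cost at least $u_0(x)-\varepsilon$.
\end{enumerate}
Consequently, for all $x\in\oD$,
\begin{equation}\label{eq:gap}
x_1^2\le v(x)\le\vW(x)\le x_1^2+\varepsilon,\qquad u_0(x)-\varepsilon\le\vS(x)\le v^*(x)\le u_0(x).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:gap}
Let $\varepsilon<1/(2d)$, so that $\vW(0)<\vS(0)$.

(a) No such example is jointly continuous. Otherwise \eqref{eq:HJB} would have a unique solution by \cite[Proposition~2.7, Remark~2.8]{Cr}, and Corollary~\ref{cor:iff} would give $\vS=v$.

(b) The problem \eqref{eq:HJB} has the two distinct solutions $v$ and $v^*$, although each linear operator $L^\lambda$ has smooth coefficients.

(c) For $x=0$, the law of the process in (2) is not the law of a martingale in the filtration of a finite-dimensional Brownian motion. By martingale representation, such a martingale would define a strong control system, contradicting (3).

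(d) We do not know whether $\vS$ solves \eqref{eq:HJB} in general. Nor do we know whether a gap can occur with finitely many actions that all satisfy pathwise uniqueness.
\end{remark}

\section{Proof of Theorem~\ref{thm:sampled}}\label{sec:pfsampled}

Let $P^\lambda_x$ be the law of the solution to \eqref{eq:const}. By uniqueness and (F3), these laws form a strong Markov family for each $\lambda$.

\subsection{The lower bound}

\begin{lemma}\label{lem:sub}
Every subsolution $w$ of \eqref{eq:HJB} satisfies $w\le v_h$ for all $h>0$.
\end{lemma}

\begin{proof}
For a control system, set
\[
Y_t:=w(X_{t\wedge\tau_D})+\int_0^{t\wedge\tau_D}g(\lambda_s,X_s)\,ds.
\]
By \eqref{eq:krylov}, this continuous process is dominated by an integrable random variable.

First fix a constant action $\lambda$ and $x\in D$. Since $H[\varphi]\le L^\lambda\varphi+g(\lambda,\cdot\,)$, the function $w$ is a subsolution of the problem with the single action $\lambda$. Test functions can be cut off, so the same is true in every ball $B\Subset D$, with boundary datum $w|_{\partial B}$. By (F1) and uniqueness in law,
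\begin{equation}\label{eq:ball}
w(y)\le E^\lambda_y[Y_{\tau_B}],\qquad y\in B.
\end{equation}
For $\eta>0$, let $\tau_0:=0$, and let $\tau_{j+1}$ be the first exit time after $\tau_j$ from the ball with center $X_{\tau_j}$ and radius $\eta\wedge\frac12\operatorname{dist}(X_{\tau_j},\partial D)$. As $\tau_j<\tau_D<\infty$ and the paths are continuous, the radii tend to zero. Hence $\tau_j\nearrow\tau_\infty:=\tau_D$. By \eqref{eq:ball} and the strong Markov property, $(Y_{\tau_j})_j$ is a submartingale. With $J:=\inf\{j\colon\tau_j\ge h\}$, we get $w(x)\le E^\lambda_x[Y_{\tau_J}]$. The paths have no interval of constancy, so $\tau_J\to h\wedge\tau_D$ as $\eta\to0$. Therefore
\begin{equation}\label{eq:onestep}
w(x)\le E^\lambda_x[Y_h].
\end{equation}

Now take an $h$-sampled system. Given the past at time $jh$, the process $(X_{jh+t})_{t\le h}$ solves the martingale problem of the action $\lambda_{jh}$. Its conditional law is thus the restriction of $P^{\lambda_{jh}}_{X_{jh}}$. By \eqref{eq:onestep}, $(Y_{jh})_j$ is a submartingale. Let $j\to\infty$ and use $w\le f$ on $\partial D$.
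\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lem:super}
Let $u\in W^2_{p,\mathrm{loc}}(D)\cap C(\oD)$ satisfy $H[u]\le0$ a.e.\ and $u=f$ on $\partial D$. For every $\eta>0$, there are an $h_0>0$ and a Borel map $\alpha\colon\R^d\to\Lambda$ with finite range such that, for all $h\le h_0$ and $x\in\oD$, each control system started at $x$ with $\lambda_t=\alpha(X_{[t]})$ has cost at most $u(x)+3\eta$.
\end{lemma}

\begin{proof}
By (F1), there is a domain $D'\Subset D$ with $\overline v\le u+\eta$ on $\oD\setminus D'$. Put
\[
\Phi(\lambda,\cdot\,):=L^\lambda u+g(\lambda,\cdot\,),\qquad F:=\1_{D'}\sup_{\lambda\in\Lambda}|\Phi(\lambda,\cdot\,)|.
\]
The H\"older and Sobolev inequalities give $F\in L_p$. Let $(\lambda^i)$ be dense in $\Lambda$. Since $\Phi$ is continuous in $\lambda$, dominated convergence yields $\min_{i\le n}\Phi(\lambda^i,\cdot\,)_+\to0$ in $L_p(D')$. Take a Borel minimizer for a large $n$, and change it on a small subset of $D'$ so that it becomes constant on each cube of a fine grid. This gives a map $\alpha$ with finite range, constant on the cubes of the grid, such that $C\|\Phi(\alpha(\cdot),\cdot\,)_+\|_{L_p(D')}\le\eta$, with $C$ from \eqref{eq:krylov}.

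Given the past at $\tau_{D'}$, the remaining cost is at most $\overline v(X_{\tau_{D'}})\le u(X_{\tau_{D'}})+\eta$. By It\^o's formula, the total cost is therefore at most
\[
u(x)+2\eta+E\int_0^{\tau_{D'}}F(X_t)\,\1\{\alpha(X_t)\ne\alpha(X_{[t]})\}\,dt.
\]
Let $G_r$ be the set of points of $D$ within distance $r$ of a face of the grid. If $\alpha(X_t)\ne\alpha(X_{[t]})$, then $X_t\in G_r$ or $\|X_t-X_{[t]}\|\ge r$. For $k,T>0$, (F2) bounds the last expectation by
\[
C\|(F-k)_+\|_{L_p}+Ck\Big(|G_r|^{1/p}+\frac1T+\frac{Th}{r^2}\Big).
\]
Choosing $k$, then $r$ and $T$, and finally $h_0$ makes this at most $\eta$.
\end{proof}

\subsection{Cutoff equations}\label{sec:cutoff}

\begin{lemma}\label{lem:cutoff}
Some solution $v^*$ of \eqref{eq:HJB} is a uniform limit of functions $u$ as in Lemma~\ref{lem:super}.
\end{lemma}

\begin{proof}
Let $H^+[u](x)$ and $H^-[u](x)$ be the maximum and the minimum of
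\begin{equation}\label{eq:lin}
\tfrac12A:\nabla^2u(x)+\langle q,\nabla u(x)\rangle+\min_{\lambda\in\Lambda}g(\lambda,x)
\end{equation}
over $A\in\Sd_\delta$ and $\|q\|\le\fb(x)$. Then $H^-\le H\le H^+$. For $k\in\mathbb N$, the operator $\max\{H,H^+-k\}$ lies between $H^+-k$ and $H^+$. So (F4) applies with $\overline G=\fg+k$, and gives $u_k\in W^2_{p,\mathrm{loc}}(D)\cap C(\oD)$ with
\[
\max\{H[u_k],H^+[u_k]-k\}=0\ \text{ a.e.},\qquad u_k=f\ \text{ on }\partial D.
\]
In particular, $H[u_k]\le0$. Let $G_k:=\{H[u_k]<0\}$. Up to null sets, $H^-[u_k]<0<k=H^+[u_k]$ on $G_k$, and $H^+[u_k]\ge H[u_k]=0$ on $D\setminus G_k$.

On $G_k$, a Borel convex combination $(A_k(x),q_k(x))$ of a minimizer and a maximizer makes \eqref{eq:lin} vanish for $u=u_k$. Replace $(a,b)$ by $(A_k,q_k)$ on $G_k$, for all actions. The new coefficients satisfy Standing Assumption~\ref{SA}, and $u_k$ solves their HJB equation a.e. By It\^o's formula, $u_k$ is at most the cost of every relaxed system for the new coefficients. Equality holds for a weak solution under a Borel minimizing feedback, which exists by (F3). Thus $u_k$ is the relaxed value function of the modified problem. In particular, $\|u_k\|_\infty\le\|f\|_\infty+C\|\fg\|_{L_p}$.

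By (F5), it remains to show that $|G_k|\to0$. Let $B\Subset D$ be a ball. Let $X$ start at its center and solve the equation whose coefficients, in $B$, maximize \eqref{eq:lin} for $u=u_k$. Since $k\1_{G_k}\le H^+[u_k]$ a.e., It\^o's formula and \eqref{eq:krylov} give
\[
k\,E\int_0^{\tau_B}\1_{G_k}(X_t)\,dt\le2\|u_k\|_\infty+C\|\fg\|_{L_p}.
\]
By \eqref{eq:lower}, $|G_k\cap B|\to0$. Finitely many such balls cover $D$ up to an arbitrarily small measure, so $|G_k|\to0$.
\end{proof}

\subsection{Conclusion}
The systems in Lemma~\ref{lem:super} exist, as one sees by concatenating the laws $P^\lambda_y$. Hence Lemmas~\ref{lem:super} and~\ref{lem:cutoff} give $\limsup_{h\searrow0}\sup_{\oD}(v_h-v^*)\le0$. Lemma~\ref{lem:sub} gives $v^*\le v_h$, and $w\le v_h$ for every subsolution $w$. This proves the first assertion. Under pathwise uniqueness, apply the Yamada--Watanabe theorem on each sampling interval to the finitely many values of $\alpha$. It shows that the systems in Lemma~\ref{lem:super} can be taken strong, with $m=d$ and $\sigma_t=\sqrt a(\lambda_t,X_t)$. Hence $\vS\le v^*$. \qed

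\section{Proof of Theorem~\ref{thm:gap}}\label{sec:pfgap}

Set $\eta:=\varepsilon/2$ and
\[
M_0:=\operatorname{diag}(d-1+2\eta,-1,\dots,-1),\qquad N_0:=\operatorname{diag}(-1,\eta,0,\dots,0).
\]
These are the Hessians of
\begin{equation}\label{eq:w0}
w_0(x):=\tfrac12\big((d+2\eta)x_1^2-\|x\|^2\big),\qquad z_0(x):=\tfrac12\big(\eta x_2^2-x_1^2\big).
\end{equation}

\subsection{Two sequences of smooth functions}
A \emph{splitting} of a pair of diagonal matrices is a decomposition
\[
(M,N)=t(M',N')+(1-t)(M'',N''),\qquad t\in(0,1),
\]
in which $M'-M''$ and $N'-N''$ are multiples of the same matrix $e_i\otimes e_i$. In a \emph{splitting tree}, each vertex $\nu$ carries a pair $(M_\nu,N_\nu)$. It either is a leaf or has two children that split its pair. The \emph{weight} of a vertex is the product of the factors $t$ or $1-t$ along the path from the root. The next lemma is proved in Appendix~\ref{app:tree}.

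\begin{lemma}\label{lem:tree}
There are constants $c,\delta\in(0,1)$ and $\beta>1$, a finite set $\mathcal A\subset\Sd$ of matrices with trace $d+1$ and mutual distances at least $3c$, and a splitting tree with root $(M_0,N_0)$, such that the following hold.
\begin{enumerate}
\item Every vertex satisfies $\tr M_\nu\ge2c\|M_\nu\|>0$, and $A'_\nu:N_\nu\ge0$ for some $A'_\nu\in\Sd_\delta$.
\item For every leaf there is an $A_\nu\in\mathcal A$ such that each $A\in\Sd$ with $\|A-A_\nu\|\le c$ satisfies $A\in\Sd_\delta$, $A:M_\nu\ge0$ and $A:N_\nu\ge0$.
\item The vertices of depth $n\ge1$ satisfy $\|M_\nu\|+\|N_\nu\|\le\beta^n$ and have total weight at most $C2^{-n/3}$.
\end{enumerate}
\end{lemma}

Splittings are realized by the usual oscillations.

\begin{lemma}\label{lem:osc}
Let $U\subset\R^d$ be bounded and open, $i\le d$, $t\in(0,1)$ and $\theta>0$. There are a $\psi\in C^\infty_c(U)$ with $\|\psi\|_{C^1}\le\theta$ and disjoint open sets $U',U''\subset U$ with the following properties. The Hessian $\nabla^2\psi$ is everywhere within $\theta$ of the segment $[-t,1-t]\,e_i\otimes e_i$. It equals $(1-t)\,e_i\otimes e_i$ on $U'$ and $-t\,e_i\otimes e_i$ on $U''$. Finally, $|U'|\le t|U|$, $|U''|\le(1-t)|U|$ and $|U\setminus(U'\cup U'')|\le\theta$.
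\end{lemma}

\begin{proof}
Mollifying a step function of mean zero, we find a smooth $1$-periodic $\phi$ with $-t\le\phi''\le1-t$, such that $\phi''$ equals $1-t$ and $-t$ on open intervals of lengths slightly less than $t$ and $1-t$. Let $\chi\in C_c^\infty(U;[0,1])$ equal one on an open set of nearly full measure in $U$. Then $\psi(x):=j^{-2}\chi(x)\phi(jx_i)$ has Hessian $\chi(x)\phi''(jx_i)\,e_i\otimes e_i+O(1/j)$, and all claims hold for large $j$.
\end{proof}

Let $\kappa\in(0,1/2)$ be a small number, to be fixed in Section~\ref{sec:concl}, and put $\kappa_n:=\kappa^{n^2}$. By induction on the depth, we attach an open set $U_\nu$ to each vertex. The root receives $D$, and the children of $\nu$ receive disjoint subsets of $U_\nu$. Let $V_n$ be the union of the sets $U_\nu$ over the leaves of depth $n$, and $O_n$ their union over the other vertices of depth $n$. Thus $O_0=D$, and $O_n,V_n$ are disjoint subsets of $O_{n-1}$.

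Starting from \eqref{eq:w0} and $R_0:=\kappa$, we construct at the same time functions $w_n,z_n\in C^\infty(\R^d)$, compact sets $K_n\subset V_n$ and radii $R_n>0$ such that, for $n\ge1$:
\begin{enumerate}
\item[(P1)] $w_n-w_{n-1}$ and $z_n-z_{n-1}$ lie in $C_c^\infty(O_{n-1})$ and have $C^1$-norm at most $R_{n-1}^3$;
\item[(P2)] for $\nu$ of depth $n$, we have $(\nabla^2w_n,\nabla^2z_n)=(M_\nu,N_\nu)$ on $U_\nu$, and $|U_\nu|/|D|$ is at most the weight of $\nu$;
\item[(P3)] $\Delta w_n\ge c\|\nabla^2w_n\|$ and $\|\nabla^2w_n\|+\|\nabla^2z_n\|\le2\beta^n$ on $\R^d$;
\item[(P4)] the set $E_n:=O_{n-1}\setminus(O_n\cup K_n)$ has measure at most $\kappa_n^d$;
\item[(P5)] $R_n\le\min\{R_{n-1}/2,\kappa_n^{30}\}$, and for each leaf $\nu$ of depth $n$, the $2R_n$-neighborhood of $K_n\cap U_\nu$ lies in $U_\nu$.
\end{enumerate}
For the induction step, apply Lemma~\ref{lem:osc} in $U_\nu$ to the splitting of each non-leaf vertex $\nu$ of depth $n-1$. Add $(M'_{ii}-M''_{ii})\psi$ to $w_{n-1}$ and $(N'_{ii}-N''_{ii})\psi$ to $z_{n-1}$. For small $\theta$, this gives (P1) and (P2). It also gives (P3), because the set $\{M\colon\tr M\ge2c\|M\|>0\}$ is convex. Then choose $K_n$, and after that $R_n$.

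By (P1), the functions $w_n$ converge uniformly to a continuous function $w$. We record that
\begin{equation}\label{eq:close}
|w_n-w_0|\le2\kappa,\qquad|z_n-z_0|\le2\kappa,\qquad|O_n|+|V_n|\le C2^{-n/3}.
\end{equation}

\subsection{The coefficient}
The following map is our code. It matters that its exponent is less than $1/2$.

\begin{lemma}\label{lem:code}
There is a Borel map $\Gamma\colon[-d,d)^2\to\Sd$ with $\tr\Gamma=0$, $\|\Gamma\|\le c$ and
\[
\|\Gamma(y)-\Gamma(y')\|\ge C^{-1}\|y-y'\|^{7/15}.
\]
\end{lemma}

\begin{proof}
The traceless symmetric matrices form a space of dimension at least five. After scaling, it suffices to find a bounded Borel map $[0,1)^2\to\R^5$ with the stated lower bound. Expand both coordinates of $y$ in base $2^{15}$. The pair of $j$-th digits takes $2^{30}=64^5$ values, so we may identify it with a vector $n_j(y)\in\{0,\dots,63\}^5$. Map $y$ to $\sum_{j\ge1}128^{-j}n_j(y)$. If the expansions of $y$ and $y'$ first differ at place $j$, then $\|y-y'\|\le C2^{-15j}$. At the same time, one coordinate of the images differs by at least $128^{-j}(1-\frac{63}{127})\ge2^{-7j-1}$.
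\end{proof}

Put $\mathbf e(r):=(1,r,\dots,r^{d-1})$. Let $r_n(x)\in[0,1)$ be the fractional part of $x_1/R_n^2$, and set
\[
y_n(x):=\big(r_n(x),\langle x,\mathbf e(r_n(x))\rangle\big).
\]
So $y_n(x)$ consists of a rapidly varying direction and the component of $x$ in that direction. Define
\[
\tB_n(x):=A_\nu-I+\Gamma(y_n(x))\quad\text{if $x\in K_n\cap U_\nu$ for a leaf $\nu$ of depth $n$},
\]
and $\tB_n:=0$ outside $K_n$. Let $B_n$ be a mollification of $\tB_n$, at a radius less than $R_n$ and so small that
\begin{equation}\label{eq:moll}
\|B_n-\tB_n\|_{L_d(\R^d)}\le R_n^3.
\end{equation}
By (P5), $B_n$ has compact support in $V_n$. Put $B:=\sum_nB_n$ and $\tB:=\sum_n\tB_n$. Choose smooth functions $\vartheta_n\colon[0,1]\to[0,1]$ supported in $(\frac1{n+1},\frac1n)$, with $|\vartheta_n'|\le Cn^2$ and $\vartheta_n(\lambda^n)=1$ at some point $\lambda^n$. Our coefficient is
\[
a(\lambda,x):=I+\sum_{n\ge1}\vartheta_n(\lambda)B_n(x).
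\]
Once $\lambda$ or $x$ is fixed, only one term of the sum remains. This proves part (1) of the theorem. Also, $a(\lambda,x)=I+\vartheta B(x)$ for some $\vartheta\in[0,1]$.

If $\nu$ is a leaf and $x\in U_\nu$, then by (P5), $a(\lambda,x)$ lies in the convex hull of $I$ and the ball $\{\|A-A_\nu\|\le c\}$. At all other points, $a=I$. Hence $a$ takes values in $\Sd_\delta$. Its Lipschitz constant in $\lambda$ is at most $C\sum_nn^2\1_{V_n}$, which is in $L_d$ by \eqref{eq:close}. Thus Standing Assumption~\ref{SA} holds.

On a leaf set $U_\nu$ of depth at most $n$, we have $\nabla^2w_n=M_\nu$, so $a:\nabla^2w_n\ge0$ by Lemma~\ref{lem:tree}. At the other points outside $O_n$, we have $a=I$. Together with (P3), this shows that
\begin{equation}\label{eq:defect}
a(\lambda,x):\nabla^2w_n(x)\ge-C\beta^n\,\1\{x\in O_n,\ \|a(\lambda,x)-I\|>c\}.
\end{equation}
The code enters the proof only through the next estimate.

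\begin{lemma}\label{lem:sep}
If $x\in K_k$, $\|x-x'\|\le1$ and $\vartheta,\vartheta'\in[0,1]$, then
\[
\|\vartheta\tB(x)-\vartheta'\tB(x')\|\ge C^{-1}\vartheta\,\big|\langle x-x',\mathbf e(r_k(x))\rangle\big|^{7/15}.
\]
\end{lemma}

\begin{proof}
Call the left-hand side $\Theta$. We have $\tr\tB(x)=1$. If $\tB(x')=0$, then $\Theta\ge\vartheta/\sqrt d$, which suffices. Otherwise $x'\in K_j$ for some $j$, and $\tr\tB(x')=1$. Taking traces gives $|\vartheta-\vartheta'|\le\sqrt d\,\Theta$, and hence $\vartheta\|\tB(x)-\tB(x')\|\le C\Theta$.

Put $y:=y_k(x)$ and $y':=y_j(x')$. We claim that $\|\tB(x)-\tB(x')\|\ge C^{-1}\|y-y'\|^{7/15}$. If both leaves use the same element of $\mathcal A$, this is Lemma~\ref{lem:code}. If not, the left-hand side is at least $c$. Finally,
\[
|\langle x-x',\mathbf e(r_k(x))\rangle|\le|y_2-y_2'|+\|x'\|\,\|\mathbf e(y_1)-\mathbf e(y_1')\|\le C\|y-y'\|.\qedhere
\]
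\end{proof}

\subsection{A weak control with small cost}
Let $\alpha:=\lambda^n$ on $V_n$ and $\alpha:=0$ elsewhere, so that $a(\alpha(x),x)=I+B(x)$. Define $a_n:=I+B$ outside $O_n$, and $a_n:=A'_\nu$ on $U_\nu$ for each non-leaf vertex $\nu$ of depth $n$. Then $a_n\to I+B$ a.e.

The ball $D$ is the union of $O_n$ and the sets $K_k,E_k$ with $k\le n$. On $O_n$, we have $a_n:\nabla^2z_n\ge0$. On $K_k\cup E_k$, we have $\nabla^2z_n=\nabla^2z_k$, and on $K_k$ also $(I+\tB_k):\nabla^2z_k\ge0$. By (P3)--(P5) and \eqref{eq:moll},
\[
\|(a_n:\nabla^2z_n)_-\|_{L_d(D)}\le C\sum_{k\ge1}\beta^k\kappa_k.
\]
Let $X$ be a weak solution of $dX_t=\sqrt{a_n}(X_t)\,dW_t$ started at $x\in D$. It\^o's formula for $z_n$, together with \eqref{eq:krylov} and \eqref{eq:close}, gives $E[z_0(X_{\tau_D})]\ge z_0(x)-4\kappa-C\sum_k\beta^k\kappa_k$. By \eqref{eq:w0},
\begin{equation}\label{eq:weak}
E[f(X_{\tau_D})]\le x_1^2+\eta+8\kappa+C\sum_{k\ge1}\beta^k\kappa^{k^2},
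\end{equation}
where $C$ does not depend on $n$, $x$ or $\kappa$. By (F3), the bound \eqref{eq:weak} passes to a weak solution of the equation with diffusion matrix $I+B$.

\subsection{Two copies of a strong control}
Fix $T\ge1$ and a strong control system $(W,\lambda,\sigma,X)$ started at $x\in D$. For $\rho\in[1/2,1)$, put $W':=\rho W+\sqrt{1-\rho^2}\,\widetilde W$, where $\widetilde W$ is an independent copy of $W$. Let $(\lambda',\sigma',X')$ be the same functional of $W'$ as $(\lambda,\sigma,X)$ is of $W$. In the filtration of $(W,\widetilde W)$, both $X$ and $X'$ are martingales. Their diffusion matrices are $a_t:=a(\lambda_t,X_t)$ and $a'_t:=a(\lambda'_t,X'_t)$. From now on, constants may depend on $T$, but not on $\rho$ or on the level $n$.

Put $Z:=X-X'$. If $X_T=\sum_jF_j$ is the Wiener chaos expansion, then
\begin{equation}\label{eq:stable}
\omega(\rho):=E\|Z_T\|^2=2\sum_j(1-\rho^j)\,E\|F_j\|^2\longrightarrow0,\qquad\rho\nearrow1.
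\end{equation}
The density of $\sum_i\langle Z^i\rangle$ is $s_t:=\rho\|\sigma_t-\sigma'_t\|^2+(1-\rho)(\|\sigma_t\|^2+\|\sigma'_t\|^2)$. Hence
\begin{equation}\label{eq:speed}
s_t\ge C^{-1}\|a_t-a'_t\|^2,\qquad s_t\ge\delta(1-\rho).
\end{equation}
By Tanaka's formula, the local time of $Z^i$ up to time $T$, at any level, has expectation at most $E|Z^i_T|\le C$. The occupation times formula then gives
\begin{equation}\label{eq:loctime}
E\int_0^T\1\{\|Z_t\|\le r\}\,s_t\,dt\le Cr,\qquad r>0.
\end{equation}

We first show that $Z_t$ is seldom almost orthogonal to the coded direction.

\begin{lemma}\label{lem:equi}
For $k>n\ge1$,
\[
E\int_0^T\1\big\{\|Z_t\|>R_{n+1},\ |\langle Z_t,\mathbf e(r_k(X_t))\rangle|\le\kappa_n\|Z_t\|\big\}\,dt\le C\kappa_n^{1/d}.
\]
\end{lemma}

\begin{proof}
Put $\ell:=R_k^2$, so that $\ell\le\kappa_n^2R_{n+1}$ by (P5). Divide time into intervals of length $\ell^2$, and let $\overline Z_t$ be the value of $Z$ at the beginning of the interval containing $t$. By Chebyshev's inequality,
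\[
P(\|Z_t-\overline Z_t\|>\kappa_nR_{n+1})\le C\kappa_n^2.
\]
Outside this event, the condition in the lemma implies $\overline Z_t\ne0$ and $r_k(X_t)\in G(\overline Z_t)$, where
\[
G(z):=\{r\in[0,1)\colon|\langle z,\mathbf e(r)\rangle|\le C\kappa_n\|z\|\}.
\]
The function $r\mapsto\langle z,\mathbf e(r)\rangle$ is a polynomial of degree less than $d$ with coefficient vector $z$. The Remez inequality therefore gives $|G(z)|\le C\kappa_n^{1/(d-1)}$ for $z\ne0$.

For a Borel set $G\subset[0,1)$, let $\phi$ be $1$-periodic with $\phi''=\1_G-|G|$ on $[0,1)$. Its oscillation is at most $2|G|$. Apply It\^o's formula to $\ell^2\phi(X^1/\ell)$ on one time interval. As $d\langle X^1\rangle/dt\in[\delta,1/\delta]$, the conditional expectation of the time during which $r_k(X_t)\in G$, given the past at the beginning of the interval, is at most $C\ell^2|G|$. Take $G=G(\overline Z_t)$ and sum over the intervals.
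\end{proof}

The key estimate concerns the time during which \eqref{eq:defect} allows a negative drift and the two copies are at distance between $R_{n+1}$ and $R_n$.

\begin{lemma}\label{lem:key}
There is an $n_1$ such that, for all $n\ge n_1$ and $\rho\in[1/2,1)$,
\[
J_n:=E\int_0^T\1\big\{R_{n+1}<\|Z_t\|\le R_n,\ X_t\in O_n,\ \|a_t-I\|>c\big\}\,dt\le C\big(2^{-n^2/(3d)}+n^2\kappa_n^{1/d}\big).
\]
\end{lemma}

\begin{proof}
Among the times counted by $J_n$, we first remove three kinds.
\begin{enumerate}
\item[(a)] $X_t\in O_{n^2}$. By \eqref{eq:krylov} and \eqref{eq:close}, these times contribute at most $C2^{-n^2/(3d)}$.
\item[(b)] For some $k>n$, we have $\|B_k-\tB_k\|>R_k^2$ at $X_t$ or at $X_t'$. By \eqref{eq:krylov} and \eqref{eq:moll}, they contribute at most $C\sum_{k>n}R_k\le C\kappa_n$.
\item[(c)] For some $k$ with $n<k\le n^2$, we have $|\langle Z_t,\mathbf e(r_k(X_t))\rangle|\le\kappa_n\|Z_t\|$. By Lemma~\ref{lem:equi}, they contribute at most $Cn^2\kappa_n^{1/d}$.
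\end{enumerate}
Consider a remaining time $t$, and write $a_t=I+\vartheta B(X_t)$ and $a'_t=I+\vartheta'B(X'_t)$. Since $\|a_t-I\|>c$, we have $\vartheta\ge C^{-1}$ and $X_t\in V_k$ for some $k$. As $X_t\in O_n\setminus O_{n^2}$, this index satisfies $n<k\le n^2$.

For $j\le n$, (P5) shows that the supports of $B_j$ and $\tB_j$ are at distance more than $R_j\ge R_n$ from $O_j\supset O_n$. So these functions vanish at both $X_t$ and $X'_t$. Since (b) is excluded, $\|B-\tB\|\le R_{n+1}^2$ at both points. For large $n$, this forces $\tB(X_t)\ne0$, that is, $X_t\in K_k$. Since (c) is excluded, Lemma~\ref{lem:sep} yields
\[
\|a_t-a'_t\|\ge C^{-1}(\kappa_n\|Z_t\|)^{7/15}-2R_{n+1}^2.
\]
We have $R_{n+1}^2\le\kappa_n\|Z_t\|\le\kappa_n$, so for large $n$ the second term is at most half of the first. By \eqref{eq:speed}, $s_t\ge C^{-1}\kappa_n\|Z_t\|^{14/15}$. Apply \eqref{eq:loctime} on each shell $2^{-j-1}R_n<\|Z_t\|\le2^{-j}R_n$. The remaining times then contribute at most
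\[
C\kappa_n^{-1}\sum_{j\ge0}(2^{-j}R_n)^{1/15}\le C\kappa_n^{-1}R_n^{1/15}\le C\kappa_n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:submart}
Every strong control system started at $x\in D$ satisfies $E[w(X_{\tau_D})]\ge w(x)$.
\end{lemma}

\begin{proof}
Let $\zeta\colon\R^d\to[0,1]$ be smooth, equal to one for $\|z\|\le1/2$ and to zero for $\|z\|\ge1$. For $k\ge n_0\ge n_1$, define
\[
\Psi_k(y,z):=w_1(y)+\sum_{n=1}^k\zeta(z/R_n)\big(w_{n+1}(y)-w_n(y)\big).
\]
By (P1), the derivatives $\nabla_z\Psi_k$, $\nabla_z\nabla_y\Psi_k$ and $\nabla_z^2\Psi_k$ are bounded by $C\sum_nR_n\le C$, uniformly in $k$. Because $R_{n+1}\le R_n/2$, the function $\Psi_k(\cdot\,,z)$ is
\begin{itemize}
\item equal to $w_1$ if $\|z\|>R_1$;
\item a convex combination of $w_n$ and $w_{n+1}$ if $R_{n+1}<\|z\|\le R_n$ and $1\le n\le k$;
\item equal to $w_{k+1}$ if $\|z\|\le R_{k+1}$.
\end{itemize}
In particular, $|\Psi_k(y,z)-w_{k+1}(y)|\le C\|z\|$.

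Apply It\^o's formula to $\Psi_k(X,Z)$ up to $\tau:=\tau_D\wedge T$, where $\tau_D$ is the exit time of $X$. We have $E\int_0^Ts_t\,dt=\omega(\rho)\le C$. By the Kunita--Watanabe inequality, the terms with a $z$-derivative therefore have expectation at most $C\sqrt{\omega(\rho)}$ in absolute value. For the term $\frac12a_t:\nabla_y^2\Psi_k$, we use \eqref{eq:defect} and $O_{n+1}\subset O_n$. This gives
\begin{align*}
E[w_{k+1}(X_\tau)]\ge w_{k+1}(x)&-C\sqrt{\omega(\rho)}-C\beta^{n_0}E\int_0^T\1\{\|Z_t\|>R_{n_0}\}\,dt\\
&-C\sum_{n\ge n_0}\beta^nJ_n-C\beta^kE\int_0^T\1\{\|Z_t\|\le R_{k+1}\}\,dt.
\end{align*}
By \eqref{eq:speed} and \eqref{eq:loctime}, the last term is at most $C\beta^kR_{k+1}/(1-\rho)$ in absolute value. For fixed $\rho$, it vanishes as $k\to\infty$. With Chebyshev's inequality and Lemma~\ref{lem:key}, we arrive at
\[
E[w(X_\tau)]\ge w(x)-C\sqrt{\omega(\rho)}-C\beta^{n_0}\frac{\omega(\rho)}{R_{n_0}^2}-C\sum_{n\ge n_0}\beta^n\big(2^{-n^2/(3d)}+n^2\kappa^{n^2/d}\big).
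\]
Let $\rho\nearrow1$ and use \eqref{eq:stable}. Then let $n_0\to\infty$, and finally $T\to\infty$.
\end{proof}

\subsection{Conclusion}\label{sec:concl}
By Lemma~\ref{lem:submart} and \eqref{eq:close}, every strong control system satisfies $E[w_0(X_{\tau_D})]\ge w_0(x)-4\kappa$. In view of \eqref{eq:w0}, this means that
\[
E[f(X_{\tau_D})]\ge x_1^2+\frac{1-\|x\|^2-8\kappa}{d+2\eta}\ge u_0(x)-\eta-3\kappa.
\]
Recall that $\eta=\varepsilon/2$, and that $\beta$ and the constant in \eqref{eq:weak} do not depend on $\kappa$. For small $\kappa$, we obtain parts (2) and (3).

It remains to complete \eqref{eq:gap}. The bound $x_1^2\le v(x)$ is Jensen's inequality. Each $\sqrt a(\lambda,\cdot\,)$ is Lipschitz, so Theorem~\ref{thm:sampled} applies and gives $\vS\le v^*$. The constant action $0$ has cost $u_0$, so $v_h\le u_0$ and hence $v^*\le u_0$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

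We construct a tree and a constant $c_1>0$ such that every vertex satisfies
\begin{equation}\label{eq:A1}
\tr M\ge c_1\|M\|>0,\qquad\max_iN_{ii}\ge c_1\|N\|>0,
\end{equation}
and every leaf satisfies
\begin{equation}\label{eq:A2}
\sum_iq_iM_{ii}\ge c_1\|M\|,\qquad\sum_iq_iN_{ii}\ge c_1\|N\|
\end{equation}
for some $q$ from a fixed finite subset of $[0,\infty)^d$. By \emph{rescaling with $(l,l')$} we mean replacing $(M,N)$ by $(lM,l'N)$, where $l,l'>0$. Rescaling preserves splittings, \eqref{eq:A1} and \eqref{eq:A2}.

Identify $(M,N)$ with the $d$ points $(M_{ii},N_{ii})$ of the plane. Then \eqref{eq:A2} asks for a non-negative combination of the points that has two positive coordinates. Put $\xi_r:=(1,-r)$. Replacing one point $P$ by $P+l\xi_r$ or by $P-l'\xi_r$ is a splitting, with factors $l'/(l+l')$ and $l/(l+l')$.

Let $s:=4/\eta^2>4$, and let $\gamma>0$ be small. Constants in $O(\cdot)$ depend only on $d$ and $\eta$. Call a pair \emph{standard} if one of its points, $P$, is within $\sqrt\gamma$ of $\xi_s$, another one, $Q$, is within $\sqrt\gamma$ of $-\frac14\xi_1$, and all others are within $\sqrt\gamma$ of the origin.

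\smallskip
{\em Step 1: From the root to a standard pair.} The first three points of the root are $P_1=(d-1+2\eta,-1)$, $P_2=(-1,\eta)$ and $P_3=(-1,0)$, and $\tr M_0=2\eta$.

Split $P_1$ into $P_1+\gamma^{-1}\xi_{2/\eta}$ and $P_1-\eta\xi_{2/\eta}=(d-1+\eta,1)$. The second child is a leaf, since its new point has positive coordinates. It has $\tr M=\eta$.

In the first child, split $P_3$ into $P_3+\gamma^{-2}\xi_{\eta/2}$ and $P_3-\frac14\gamma^{-1}\xi_{\eta/2}$. Now the first child is a leaf, since
\[
\gamma^2\big(P_3+\gamma^{-2}\xi_{\eta/2}\big)+\tfrac34P_2=\big(\tfrac14,\tfrac\eta4\big)+O(\gamma^2).
\]
Rescaling the second child with $(\gamma,2\gamma/\eta)$ gives the points $\xi_s$, $-\frac14\xi_1$ and $0$, up to errors $O(\gamma)$. For small $\gamma$, this pair is standard. All five vertices so far have $\tr M>0$ and contain the point $P_2$.

\smallskip
{\em Step 2: A cycle.} Take a standard pair, and let $S$ be a point other than $P$ and $Q$. We perform three splittings, none of which moves $Q$.
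\begin{enumerate}
\item[(a)] Split $S$ into $P':=S+\gamma^{-1}\xi_{2s}$ and $S-\frac14\xi_{2s}$. The second child is a leaf, since
\[
P+3\big(S-\tfrac14\xi_{2s}\big)=\big(\tfrac14,\tfrac s2\big)+O(\sqrt\gamma).
\]
It has $\tr M=\frac12+O(\sqrt\gamma)$, and its factor exceeds $1/2$.

\item[(b)] In the first child of (a), split $P$ into $P'':=P+\gamma^{-2}\xi_2$ and $P-\frac14\gamma^{-1}\xi_2$. Rescale the second child with $(\gamma,\gamma/2)$. Up to errors $O(\gamma)$, this sends $P'$ to $\xi_s$, the new point to $-\frac14\xi_1$, and all other points to $0$. So the rescaled pair is standard.

\item[(c)] In the first child of (b), split $P'$ into $P'+\gamma^{-3}\xi_{2/s}$ and $P'-\frac14\gamma^{-2}\xi_{2/s}$. The first child is a leaf, since
\[
\gamma^3\big(P'+\gamma^{-3}\xi_{2/s}\big)+3Q=\big(\tfrac14,\tfrac34-\tfrac2s\big)+O(\sqrt\gamma).
\]
Rescale the second child with $(\gamma^2,\gamma^2s/2)$. Up to errors $O(\gamma)$, this sends $P''$ to $\xi_s$, the new point to $-\frac14\xi_1$, and all other points to $0$. So this rescaled pair is standard too.
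\end{enumerate}
Fix $\gamma$ small enough for all these statements. Before the final rescalings, every vertex of the cycle has $\tr M\ge1/4$ and $\|M\|+\|N\|=O(\gamma^{-3})$. Because of $Q$, it also has $\max_iN_{ii}\ge1/8$. Hence \eqref{eq:A1} and \eqref{eq:A2} hold with one constant $c_1$ for all standard pairs. Up to the order of their entries, only four vectors $q$ occur in Steps 1 and 2.

\smallskip
{\em Step 3: The tree.} Repeat the cycle at the two children that are standard up to rescaling, and continue indefinitely. A cycle has depth at most three, and it begins by sending more than half of its weight to a leaf. Moreover, each splitting increases $\|M\|$ and $\|N\|$ by at most a fixed factor. This proves part (3) of the lemma.

For a leaf, let $A_\nu$ be the multiple of $\operatorname{diag}(q)+\frac{c_1}{2d}I$ with trace $d+1$. These matrices are positive definite and form a finite set $\mathcal A$. By \eqref{eq:A2}, there is a $c_2>0$ with $A_\nu:M_\nu\ge c_2\|M_\nu\|$ and $A_\nu:N_\nu\ge c_2\|N_\nu\|$ for all leaves. This gives part (2), and the separation of $\mathcal A$, once $c$ and $\delta$ are small.

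Finally, let $A'_\nu:=\delta I+(1-\delta)\,e_i\otimes e_i$, where $i$ maximizes $(N_\nu)_{ii}$. For small $c$ and $\delta$, part (1) follows from \eqref{eq:A1}. \qed

\end{document}
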